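\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\cip}{\stackrel{p}{\longrightarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\title{The spatial sign covariance matrix at arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spatial sign covariance matrix centered at the spatial median is shown to be consistent uniformly over all distributions and all dimensions. Its worst-case error is of order $n^{-1/4}$, and no estimator has a better one. It also attains the optimal rates under contamination and on a scale of subclasses where root-$n$ estimation is possible, and it admits adaptive confidence balls that are valid for every distribution. Its limit law at singular densities is derived, which solves a problem of D\"urre, Vogel and Tyler.
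\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $p\ge 2$, and write $s(x)=x/|x|$ for the \emph{spatial sign} of $x\in\R^p$, with $s(0)=0$. The \emph{spatial sign covariance matrix} (SSCM) of a distribution $F$ about a point $t$ is
\[
 S(F,t)=\int s(x-t)s(x-t)^T\,F(dx),
\]
see \citet{Visuri2000}. It is a standard tool of robust principal component analysis \citep{Locantore1999,Marden1999}. The usual choice of $t$ is a \emph{spatial median} $\mu$ of $F$, that is, a minimizer of
\[
 M(t)=\int(|x-t|-|x|)\,F(dx).
\]
One then estimates $S(F,\mu)$ by $S(F_n,\mu_n)$, where $F_n$ is the empirical distribution of the data and $\mu_n$ is its spatial median.

When $\mu$ is known, the estimation error is of order $n^{-1/2}$ for every $F$ and every $p$. When $\mu$ is estimated, no guarantee of this generality has been available, because a small shift of the center can reverse the signs of all nearby observations. \citet*{DVT2014} treated general location estimators. They proved consistency under the condition $E|X-\mu|^{-1}<\infty$, which can be relaxed if the location estimator has a known rate, and asymptotic normality under $E|X-\mu|^{-3/2}<\infty$. \citet{Boente2019} extended these results to Hilbert spaces under the same two conditions. Results in growing dimension, such as those of \citet{Li2022}, assume a structured model. The theory of the spatial median itself commonly rests on bounded densities, inverse moments or small ball conditions \citep{Chaudhuri1996,Mottonen2010,Minsker2024}.

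\citet[Section~3.2]{DVT2014} also simulated densities with a pole at $\mu$. The SSCM centered at the mean deteriorated as the pole became stronger, whereas the SSCM centered at the spatial median did not. They suggested that the pole makes the median more accurate by just enough to offset the instability of the signs, and they left the theory of this cancellation as an open problem.

We determine how far the cancellation goes, with no assumption on $F$. Part of it always takes place: the error is of order at most $n^{-1/4}$, uniformly in $F$ and $p$. This holds although $\mu$ itself cannot be estimated uniformly, as two points with masses close to $1/2$ show. Full cancellation, giving the rate $n^{-1/2}$, takes place however strongly $F$ concentrates at $\mu$, provided the mass close to $\mu$ is not nearly collinear. Without this proviso the rate $n^{-1/4}$ cannot be improved by any estimator. Finally, the cancellation concerns the rate and not the limit law. At every singular density simulated by \citet{DVT2014}, the limit differs from the one for known location, and it is not normal if $p\ge3$.

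Arbitrary distributions call for a convention about mass located exactly at the median. We call $u:\R^p\to\R^p$ a \emph{sign function about $t$} if
\[
 u(x)=s(x-t)\quad\mbox{for } x\ne t,\qquad |u(t)|\le 1 .
\]
The subgradients of $M$ at $t$ are the vectors $-\int u\,dF$. Hence $t$ is a spatial median if and only if some sign function about $t$ is \emph{centered}, meaning $\int u\,dF=0$ \citep[cf.][]{Kemperman1987}. With such a $u$ we put
\[
 S(F)=\int uu^T\,dF,\qquad S_n=S(F_n).
\]
By Lemma \ref{lem:int} in the appendix, $S(F)$ does not depend on the choice of the median. If $F$ has no atom at $\mu$, then $S(F)=S(F,\mu)$. If the observations are distinct, $S_n$ and $S(F_n,\mu_n)$ differ by at most $1/n$. The convention matters only for ties, where it prevents the functional from jumping as the median leaves an atom.

Section \ref{sec:finite} contains the error bound, the matching lower bound and the confidence balls. Section \ref{sec:asym} describes the asymptotic distribution of $S_n$ in all cases where the rescaled spatial median has a limit law that is not concentrated on a line. Section \ref{sec:sing} applies this to the simulated densities. The proofs are collected in the appendix. Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\Pi_e=I_p-ee^T$ for a unit vector $e$.

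\section{Finite-sample theory}
\label{sec:finite}

Let $u$ be a centered sign function of $F$ about $\mu$. For $r>0$ define
\begin{equation}\label{eq:def}
\begin{split}
 &w_r(x)=\frac{r}{r+|x-\mu|},\qquad \ell(r)=\int w_r\,dF,\qquad A(r)=\int w_r\,uu^T\,dF,\\
 &\lambda(r)=\inf_{|e|=1}\int w_r\,|\Pi_e u|^2\,dF=\trace A(r)-\|A(r)\|_{\rm op}.
\end{split}
\end{equation}
Thus $\ell(r)$ is a smoothed version of the mass within distance $r$ of $\mu$, and $\lambda(r)$ is the part of it that is transversal to the best fitting line. Both are nondecreasing in $r$, and $\lambda\le\ell\le1$. Put
\[
 L_F(\delta)=\inf\{\ell(r): \lambda(r)>\delta\},\qquad \inf\emptyset=1,
\]
and, for $\kappa\ge0$,
\[
 \calF_\kappa=\{F:\ \lambda(r)\ge\kappa\,\ell(r)\mbox{ for all } r>0\}.
\]
The class $\calF_0$ consists of all distributions on $\R^p$. We read $1/\sqrt{\kappa}$ as $\infty$ for $\kappa=0$.

In this section the data may be contaminated. We draw $X_1,\ldots,X_n$ independently from $F$, and then at most $\varepsilon n$ of them are replaced in an arbitrary, possibly random and data-dependent way. Here $0\le\varepsilon\le1$, and $F_n$ refers to the resulting data. For $\xi>0$ let
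\begin{equation}\label{eq:delta}
 \delta=\frac{1+\sqrt{2\xi}}{\sqrt n}+2\varepsilon .
\end{equation}

\begin{theorem}\label{th:upper}
For all $p$, $n$, $\varepsilon$, $\xi$ and every distribution $F$ on $\R^p$, with probability at least $1-5e^{-\xi}$,
\[
 \|S_n-S(F)\|\ \le\ 5\sqrt{\delta\,L_F(4\delta)}\ \le\ 5\sqrt\delta .
\]
If $F\in\calF_\kappa$, the middle term is also at most $10\,\delta/\sqrt\kappa$.
\end{theorem}

We add some comments.
\begin{enumerate}[(I)]
\item
The classes $\calF_\kappa$ restrict the directions of the mass near $\mu$, and not how fast this mass decays. A spherical distribution without an atom at its center belongs to $\calF_{1-1/p}$. An elliptical one whose shape matrix has condition number $k^2$ belongs to $\calF_\kappa$ with $\kappa=(1-\|S(F)\|_{\rm op})/k$. Indeed, the sign is independent of the Mahalanobis radius, and given this radius $w_r$ varies at most by the factor $k$.
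\item
For a fixed $F$ and $\varepsilon=0$, the rate $n^{-1/2}$ follows as soon as $\liminf_{r\to0}\lambda(r)/\ell(r)>0$, since then $L_F(\delta)=O(\delta)$. No symmetry is needed.
\item
The bound $5\sqrt\delta$ comes from a deterministic inequality. For any data, their centered sign function $v$, and any sign function $u$ about any point,
\[
 \int|v-u|^2\,dF_n\ \le\ 2\,\Big|\int u\,dF_n\Big| .
\]
Hence $S_n\to S(F)$ almost surely for every stationary ergodic sequence with marginal $F$. The inequality controls the effect of centering on every Lipschitz function of the signs, and on the SSCM it does so even in trace norm.
\end{enumerate}

Theorem \ref{th:upper} is sharp in $n$, $\varepsilon$ and $\kappa$ simultaneously.

\begin{theorem}\label{th:lower}
Let $p\ge2$.
\begin{enumerate}[(I)]
\item
Let $0\le\kappa\le1/256$ and $\delta_0=n^{-1/2}+\varepsilon$. There are absolute constants $c,C>0$ such that
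\[
 c\min\Big\{\sqrt{\delta_0},\frac{\delta_0}{\sqrt\kappa}\Big\}
 \ \le\ \inf_{T_n}\,\sup E\|T_n-S(F)\|
 \ \le\ C\min\Big\{\sqrt{\delta_0},\frac{\delta_0}{\sqrt\kappa}\Big\}.
\]
The infimum is over all estimators, and the supremum is over $F\in\calF_\kappa$ and all contaminations. The upper bound holds for $T_n=S_n$. The lower bound remains true if $F$ is required to have a smooth density with compact support.
\item
Let $\varepsilon=0$, let $T_n$ be any sequence of estimators, and let $0<c_n\to\infty$. The densities for which $c_n n^{1/4}\|T_n-S(F)\|$ is bounded in probability form a meager subset of the complete metric space of all probability densities on $\R^p$ with the $L_1$ distance.
\end{enumerate}
\end{theorem}

In particular, the minimax risk over all distributions is of order $n^{-1/4}+\sqrt\varepsilon$ in every dimension. For known location, the risk is of order at most $n^{-1/2}+\varepsilon$. By part (II), the exponent $1/4$ cannot be improved even if the density is held fixed as $n$ grows.

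Although the rate depends on $F$, the data reveal a valid error bound of the right order. Let $L_{F_n}$ be computed from (\ref{eq:def}) with $F_n$, $\mu_n$ and the centered signs of the sample, and put
\[
 D_n=\delta+4\sqrt{\delta\,L_{F_n}(2\delta)} .
\]

\begin{theorem}\label{th:conf}
Let $\delta\le1$. For every distribution $F$ on $\R^p$,
\begin{enumerate}[(I)]
\item $\|S_n-S(F)\|\le D_n$ with probability at least $1-2e^{-\xi}$, and
\item $D_n\le7\sqrt{\delta\,L_F(14\delta)}$ with probability at least $1-5e^{-\xi}$.
\end{enumerate}
If $F\in\calF_\kappa$, the bound in (II) is at most $\min\{7\sqrt\delta,\,27\delta/\sqrt\kappa\}$.
\end{theorem}

So one confidence ball has guaranteed coverage at all distributions and has the optimal order of size on each class in Theorem \ref{th:lower}, without knowledge of $\kappa$. Theorems \ref{th:upper} and \ref{th:conf} and their proofs carry over unchanged to separable Hilbert spaces, with the Hilbert--Schmidt norm.

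\section{Asymptotic theory}
\label{sec:asym}

From now on $\varepsilon=0$ and $X\sim F$ is fixed. We place $\mu$ at the origin and assume that $F(\{0\})=0$ and that $F$ is not concentrated on a hyperplane. Let
\[
 Z_n=\frac1{\sqrt n}\sum_{i=1}^n s(X_i),\qquad W_n=\sqrt n\,\{S(F_n,0)-S(F)\},
\]
and let $(Z,W)$ be their joint normal limit. The vector $Z$ has the positive definite covariance matrix $S(F)$, and $W$ is the limit of the SSCM for known location. For $n\ge2$ define $a_n$ by $\ell(a_n)=n^{-1/2}$. We consider two types of behavior as $r\to0$.
\begin{enumerate}
\item[(N)] $P(|X|\le r)=o\{\ell(r)\}$, and $I_p-A(r)/\ell(r)$ tends to a positive definite matrix $H$.
\item[(P)] The conditional law of $(|X|/r,\,s(X))$ given $|X|\le r$ tends weakly to $\alpha\rho^{\alpha-1}d\rho\,\sigma(d\omega)$ on $[0,1]\times\Sph$. Here $0<\alpha<1$, and $\sigma$ is a probability measure on the unit sphere $\Sph$ that is not a point mass.
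\end{enumerate}
Under (N), define the uniformly bounded linear maps
\[
 B_n(y)=\frac1{\ell(a_n)}E\Big[w_{a_n}(X)\big\{2\ip{s(X)}{y}s(X)s(X)^T-s(X)y^T-y\,s(X)^T\big\}\Big].
\]
Under (P), let $\nu$ be the measure $\pi^{-1}\sin(\pi\alpha)\,\rho^{\alpha-1}d\rho\,\sigma(d\omega)$ on $\R^p$, in polar coordinates $x=\rho\omega$, and define
\begin{align*}
 G(y)&=\int\{s(x)-s(x-y)\}\,\nu(dx),\\
 J(y)&=\int\{s(x-y)s(x-y)^T-s(x)s(x)^T\}\,\nu(dx).
\end{align*}
The integrands are bounded and of order $1/|x|$ at infinity, so both integrals converge absolutely.

\begin{theorem}\label{th:limit}
\ \begin{enumerate}[(I)]
\item Under {\rm (N)}, $\mu_n/a_n=H^{-1}Z_n+o_P(1)$ and
\[
 \sqrt n\,\{S_n-S(F)\}=W_n+B_n(H^{-1}Z_n)+o_P(1).
\]
\item Under {\rm (P)}, $G$ is a homeomorphism of $\R^p$ and, with $Y=G^{-1}(Z)$,
\[
 \big(\mu_n/a_n,\ \sqrt n\,\{S_n-S(F)\}\big)\cid\big(Y,\ W+J(Y)\big).
\]
\item Conversely, suppose that $\mu_n/b_n$ converges in distribution for some numbers $b_n>0$, and that the limit is not concentrated on a line. Then {\rm (N)} or {\rm (P)} holds.
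\end{enumerate}
\end{theorem}

Three remarks are in order.
\begin{enumerate}[(I)]
\item
Whenever the spatial median has a limit law as in (III), at whatever rate, the SSCM is root-$n$ consistent. The rate $a_n$ of the median is regularly varying with index $-1/(2\alpha)$ under (P), so it can be arbitrarily fast.
\item
Condition (N) holds if $E|X|^{-1}<\infty$. Then $B_n$ converges and $S_n$ is asymptotically normal. If $F$ is centrally symmetric, $B_n=0$.
\item
The limit laws of the univariate median were classified by \citet{Smirnov1952}; see \citet{Knight1998} for $L_1$ regression. Our proof of (III) uses Smirnov's device of comparing sample sizes. We do not treat normalization by matrices or limits concentrated on a line.
\end{enumerate}

\section{Singularity distribution}
\label{sec:sing}

Let $F_{\gamma,p}$ be the spherical distribution with $P(|X|\le r)=r^{2\gamma}$ for $0\le r\le1$. \citet{DVT2014} simulated it for $p=2,10$ and $\gamma=0.05,0.1,\ldots,0.45$. With $g(x)=\Gamma(x+\frac12)/\Gamma(x)$, put
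\[
 \beta_{\gamma,p}=\frac{g(\frac12-\gamma)\;g(\frac{p+1}2)}{g(\frac12)\;g(\frac{p+1}2+\gamma)},\qquad 0<\gamma<\tfrac12 .
\]
Since $g$ is increasing with $g(0+)=0$, this constant decreases from $1$ to $0$ as $\gamma$ runs through $(0,1/2)$.

\begin{theorem}\label{th:sing}
Let $F=F_{\gamma,p}$.
\begin{enumerate}[(I)]
\item If $\gamma\ge1/2$, then $\sqrt n\,(S_n-I_p/p)\cid W$.
\item If $\gamma<1/2$, then
\[
 \sqrt n\,(S_n-I_p/p)\cid W+\beta_{\gamma,p}\,|Z|\,\{s(Z)s(Z)^T-I_p/p\},
\]
where $Z\sim N_p(0,I_p/p)$ is independent of $W$. For $p\ge3$ the limit is not normal. For $p=2$ it has the law of $(1+\beta_{\gamma,2}^2)^{1/2}\,W$.
\item If $\gamma<1/2$ and $\bar X_n$ is the sample mean, then $n^{\gamma}\{S(F_n,\bar X_n)-I_p/p\}$ converges in distribution to a matrix that is almost surely nonzero.
\end{enumerate}
\end{theorem}

This accounts for both findings of the simulation. The mean gives the rate $n^{-\gamma}$, and the spatial median gives $n^{-1/2}$ for every $\gamma$. The remaining price of estimating the location is the factor $1+\beta_{\gamma,p}^2<2$ in the expected squared norm of the limit.

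That factor matters for inference. For $p=2$, the sign test of sphericity \citep[e.g.][]{Sirkia2009} compares $4n\|S_n-I_2/2\|^2$ with a $\chi^2_2$ quantile. At nominal level $0.05$ its asymptotic size is $0.05^{1/(1+\beta_{\gamma,2}^2)}$, which is about $0.10$ for $\gamma=0.25$ and $0.19$ for $\gamma=0.05$. The confidence ball of Theorem \ref{th:conf} keeps its level here and has radius of order $n^{-1/2}$, uniformly in $\gamma$.

\appendix
\section{Proofs}

We write $Qf=\int f\,dQ$. For vectors $a,b$ in the unit ball, $\|aa^T-bb^T\|\le2|a-b|$, and the same bound holds in trace norm. The identity (\ref{eq:identity}) below is elementary and is closely related to the inequality of \citet{Dunkl1964}.

\begin{lemma}\label{lem:point}
Let $u$ and $v$ be sign functions about $t$ and $t+de$, where $d>0$ and $|e|=1$. Let $w_d(x)=d/(d+|x-t|)$. Then, at every $x$,
\begin{align}
 |u-v|^2&\le\min\{2,\,4w_d\}\,\ip{u-v}{e},\label{eq:p1}\\
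 \ip{u-v}{e}&\ge\tfrac12\,w_d\,|\Pi_eu|^2 .\label{eq:p2}
\end{align}
In particular, $|u-v|\le4w_d$.
\end{lemma}

\begin{proof}
Put $a=x-t$ and $b=a-de$. We have $a=|a|u$ and $\ip ua=|a|$, also if $a=0$, and likewise for $b$ and $v$. Therefore
\begin{equation}\label{eq:identity}
 d\,\ip{u-v}{e}=\ip{u-v}{a-b}=(|a|+|b|)\,(1-\ip uv).
\end{equation}
Now $1-\ip uv\ge|u-v|^2/2$ and $|a|+|b|\ge\max\{d,|a|\}\ge(d+|a|)/2$. This gives (\ref{eq:p1}).

By (\ref{eq:identity}), $d\ip{u-v}{e}\ge|b|-\ip ub\ge0$. If $a\ne0$, then $|u|=1$ and
\[
 d^2|\Pi_eu|^2=d^2|\Pi_ue|^2=|\Pi_ub|^2=|b|^2-\ip ub^2\le2(d+|a|)\,(|b|-\ip ub),
\]
which gives (\ref{eq:p2}). If $a=0$, then $v=-e$, $w_d=1$, and $1+\ip ue\ge(1-\ip ue^2)/2\ge|\Pi_eu|^2/2$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $Q$ be a probability measure, let $u$ and $v$ be sign functions about $t$ and $t'$, and suppose that $|Q(u-v)|\le\Delta$. Define $\ell$ and $\lambda$ by (\ref{eq:def}) with $Q$, $t$ and $u$. Then
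\begin{enumerate}[(I)]
\item $Q|u-v|^2\le2\Delta$ and $\|Q(uu^T-vv^T)\|\le2\sqrt{2\Delta}$;
\item if $\lambda(r)>2\Delta$, then $|t-t'|<r$ and $\|Q(uu^T-vv^T)\|\le4\sqrt{\Delta\,\ell(r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $t'=t+de$ with $d>0$ and $|e|=1$. Since $Q\ip{u-v}{e}\le\Delta$, integrating (\ref{eq:p1}) gives (I). Integrating (\ref{eq:p2}) gives $\lambda(d)\le2\Delta$, so $\lambda(r)>2\Delta$ implies $d<r$. By (\ref{eq:p1}) and the Cauchy--Schwarz inequality,
\[
 Q|u-v|\le2\,Q\sqrt{w_d\,\ip{u-v}{e}}\le2\sqrt{\ell(d)\,\Delta}\le2\sqrt{\ell(r)\,\Delta},
\]
which gives (II). If $t'=t$, then $u-v$ vanishes outside $\{t\}$. Hence $Q|u-v|\le\Delta$ and $Q|u-v|\le2Q(\{t\})\le2\ell(r)$, and both parts follow again.
\end{proof}

Taking for $u$ and $v$ the centered sign functions of two distributions $F$ and $F'$, and $Q=F'$, we obtain
\begin{equation}\label{eq:holder}
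 \|S(F)-S(F')\|\le\tau+2\sqrt{2\tau},\qquad\mbox{where }\tau=\int|dF-dF'| .
\end{equation}
We also note that
\begin{equation}\label{eq:Lkappa}
 L_F(\delta)\le\delta/\kappa\qquad\mbox{for } F\in\calF_\kappa,\ \kappa>0 .
\end{equation}
To see this, observe that $A(0+)$ has rank at most one. Thus $\lambda(0+)=0$ and hence $\ell(0+)=0$. The continuous function $\ell$ therefore takes every value in $(0,1)$, and $\ell(r)>\delta/\kappa$ implies $\lambda(r)>\delta$. This proves (\ref{eq:Lkappa}) for $\delta<\kappa$, and otherwise it is trivial.

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $f$ take values in the unit ball of a Hilbert space. Before contamination, $E|F_nf-Ff|\le n^{-1/2}$, and changing one observation changes $|F_nf-Ff|$ by at most $2/n$. Contamination changes it by at most $2\varepsilon$. The bounded differences inequality thus shows that $|F_nf-Ff|\le\delta$ with probability at least $1-e^{-\xi}$.

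Let $u$ and $v$ be the centered sign functions of $F$ and $F_n$. With probability at least $1-2e^{-\xi}$,
\begin{equation}\label{eq:ev1}
 |F_n(u-v)|=|F_nu|\le\delta,\qquad\|F_n(uu^T)-S(F)\|\le\delta .
\end{equation}
Lemma \ref{lem:int}(I) then gives $\|S_n-S(F)\|\le\min\{2,\,\delta+2\sqrt{2\delta}\}\le5\sqrt\delta$. This settles the case where no $r$ satisfies $\lambda(r)>4\delta$.

Otherwise fix such an $r$. Define $\ell_n$ and $\lambda_n$ by (\ref{eq:def}) with $F_n$, $\mu$ and $u$. Apply the concentration bound also to $w_r$, $w_r|u|^2$ and $w_ruu^T$. With probability at least $1-5e^{-\xi}$, we have (\ref{eq:ev1}) together with
\begin{equation}\label{eq:ev2}
 \ell_n(r)\le\ell(r)+\delta,\qquad\lambda_n(r)\ge\lambda(r)-2\delta .
\end{equation}
Then $\lambda_n(r)>2\delta$. Since $\delta<\ell(r)/4$, Lemma \ref{lem:int}(II) yields
\[
 \|S_n-S(F)\|\le\delta+4\sqrt{\delta\{\ell(r)+\delta\}}\le5\sqrt{\delta\,\ell(r)} .
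\]
Let $\ell(r)$ decrease to $L_F(4\delta)$ and use the right continuity of the distribution function of $\|S_n-S(F)\|$. The last assertion follows from (\ref{eq:Lkappa}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(I) The upper bound follows by integrating the tail bound of Theorem \ref{th:upper}. For the lower bound we use Le Cam's two-point method. Put
\[
 \delta_1=\max\{n^{-1/2},\varepsilon\},\qquad\theta=\max\{4\sqrt\kappa,\ \sqrt{\delta_1}/4\},\qquad\eta=\frac{\delta_1}{16\,\theta},
\]
so that $0<\eta\le\theta\le1/4$. In the plane of the first two coordinate vectors $e_1,e_2$, consider the unit vectors
\[
 u_1=(\cos(\theta+\eta),\,\sin(\theta+\eta)),\qquad u_2=(-\cos\theta,\,\sin\theta),\qquad u_3=(0,-1)
\]
and the probabilities
\[
 (q_1,q_2,q_3)=D^{-1}\big(\cos\theta,\ \cos(\theta+\eta),\ \sin(2\theta+\eta)\big),
\]
where $D$ is the normalizing constant. Then $\sum_jq_ju_j=0$. Both cosines are at least $7/8$, so $7/4\le D\le3$, $q_1,q_2>1/4$ and $0<q_1-q_2\le2\theta\eta=\delta_1/8$. Moreover,
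\begin{equation}\label{eq:offdiag}
 \Big(\sum_jq_ju_ju_j^T\Big)_{1,2}
 =\frac{\cos\theta\,\cos(\theta+\eta)\{\sin(\theta+\eta)-\sin\theta\}}{D}
 \ge\frac{(7/8)^3\eta}{3}>\frac\eta5 .
\end{equation}
The numbers $d_1=2\sin\theta/\sin(2\theta+\eta)$ and $d_2=2\sin(\theta+\eta)/\sin(2\theta+\eta)$ lie in $(1/2,2)$ and satisfy $d_1u_1-d_2u_2=2e_1$. So there is a point $t$ with $e_1-t=d_1u_1$ and $-e_1-t=d_2u_2$.

Take a smooth spherical density supported in a ball of radius $h$. Let $F$ be the mixture, with weights $q_1,q_2,q_3$, of its translates centered at $e_1$, $-e_1$ and $-e_2/h$. As $h\to0$, the law of $s(X-t)$ tends to the centered law with masses $q_j$ at $u_j$. By Lemma \ref{lem:int}(I), $S(F)\to\sum_jq_ju_ju_j^T$. Since $u_1$ and $u_2$ are linearly independent, Lemma \ref{lem:int}(II) shows that the median of $F$ tends to $t$.

We check that $F\in\calF_\kappa$ for small $h$. The first two components then lie at distances between $1/2$ and $2$ from the median, and the third lies farther away. Hence, for every $r>0$, we have $\ell(r)\le r/(r+1/2)$, and $w_r\ge r/(r+2)\ge\ell(r)/4$ on the first two components. On these components the signs tend uniformly to $u_1$ and $u_2$, and
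\[
 \inf_{|e|=1}\big(|\Pi_eu_1|^2+|\Pi_eu_2|^2\big)=1-\cos(2\theta+\eta)>\theta^2 .
\]
So for small $h$ we have $\lambda(r)\ge\theta^2\ell(r)/16\ge\kappa\ell(r)$ for all $r$. Fix such an $h$ for which also $S(F)_{1,2}>\eta/5$.

Let $F'\in\calF_\kappa$ be the image of $F$ under a sign change of the first coordinate. Then $S(F')_{1,2}<-\eta/5$. On the other hand, $F'$ arises from $F$ merely by exchanging $q_1$ and $q_2$. The total variation distance of the two is thus at most $\delta_1/8$, and their Kullback--Leibler divergence is at most
\[
 (q_1-q_2)^2(q_1^{-1}+q_2^{-1})\le\delta_1^2/8 .
\]
If $\delta_1=n^{-1/2}$, Pinsker's inequality shows that the laws of the two uncontaminated samples are within total variation distance $1/4$. If $\delta_1=\varepsilon$, couple the two samples so that each pair of observations differs with probability at most $\varepsilon/8$. Contaminate the first sample into the second whenever at most $\varepsilon n$ pairs differ. By Markov's inequality the laws of the observed data are then within distance $1/8$. In both cases every estimator has risk at least $(3/4)(\eta/5)$ at $F$ or at $F'$. Since
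\[
 \eta=\min\Big\{\frac{\sqrt{\delta_1}}4,\ \frac{\delta_1}{64\sqrt\kappa}\Big\},\qquad\delta_1\ge\frac{\delta_0}2,
\]
part (I) follows.

(II) Let $R_n(F)=E_F\min\{1,\,c_n^{1/2}n^{1/4}\|T_n-S(F)\|\}$. By (\ref{eq:holder}), $R_n$ is continuous in the $L_1$ distance. Every density with the stated property satisfies $R_n(F)\to0$, so it lies in one of the closed sets
\[
 \mathcal C_N=\{F:\ R_n(F)\le1/4\mbox{ for all }n\ge N\}.
\]
It suffices to show that these have empty interior. Suppose that $\mathcal C_N$ contains the closed ball of radius $2\tau$ around a density $F_0$, where $0<\tau<1$. Choose the origin at the median of $F_0$.

For a given $n\ge N$, take $F$ and $F'$ from part (I) with $\kappa=\varepsilon=0$, so that $\eta=n^{-1/4}/4$. For $b>0$ the mixtures
\[
 Q_b=(1-\tau)F_0+\tau F(\cdot/b),\qquad Q_b'=(1-\tau)F_0+\tau F'(\cdot/b)
\]
lie in $\mathcal C_N$. Let $\mu$ be the median of $F$. As $b\to0$, the $Q_b$-mean of $s(\cdot-b\mu)$ tends to zero. Lemma \ref{lem:int}(I) therefore gives $S(Q_b)\to(1-\tau)S(F_0)+\tau S(F)$, and likewise for $Q_b'$. So $\|S(Q_b)-S(Q'_b)\|>\tau n^{-1/4}/10$ for small $b$. By convexity, the Kullback--Leibler divergence of $Q_b$ and $Q'_b$ is at most $1/(8n)$. Consequently
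\[
 R_n(Q_b)+R_n(Q_b')\ge\tfrac34\min\{1,\ c_n^{1/2}\tau/10\}.
\]
For large $n$ this exceeds $1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conf}]
We keep the notation of the proof of Theorem \ref{th:upper}. Define $\hat w_r$, $\hat\ell$ and $\hat\lambda$ by (\ref{eq:def}) with $F_n$, $\mu_n$ and $v$. On the event (\ref{eq:ev1}), apply Lemma \ref{lem:int} with $Q=F_n$ and the roles of $u$ and $v$ exchanged. This gives $\|S_n-F_n(uu^T)\|\le4\{\delta L_{F_n}(2\delta)\}^{1/2}$, and (I) follows.

Since always $D_n\le5\sqrt\delta$, we may assume for (II) that some $r$ satisfies $\lambda(r)>14\delta$. Fix such an $r$ and work on the event where (\ref{eq:ev1}) and (\ref{eq:ev2}) hold. Then $\lambda_n(r)>12\delta$, so $|\mu_n-\mu|<r$ by Lemma \ref{lem:int}(II). It follows that $w_r/2\le\hat w_r\le2w_r$. From $|\Pi_ev|^2\ge|\Pi_eu|^2/2-|u-v|^2$ and Lemma \ref{lem:int}(I) we get
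\[
 \hat\lambda(r)\ge\tfrac12\big\{\tfrac12\lambda_n(r)-2\delta\big\}>2\delta .
\]
Therefore $L_{F_n}(2\delta)\le\hat\ell(r)\le2\{\ell(r)+\delta\}$. As $\delta<\ell(r)/14$, we obtain $D_n\le7\sqrt{\delta\ell(r)}$. Let $\ell(r)$ decrease to $L_F(14\delta)$, and use (\ref{eq:Lkappa}) for the last assertion.
\end{proof}

The next proof uses three facts from convex analysis, where a star denotes the convex conjugate.
\begin{enumerate}
\item[(C1)] A sequence of convex functions on $\R^p$ that is eventually bounded on each compact set has a locally uniformly convergent subsequence. If $f_n\to f$ locally uniformly, $z_n\to z$ and $f$ is differentiable at $z$, then any subgradients $y_n\in\partial f_n(z_n)$ tend to $\nabla f(z)$ \citep[Theorems 10.9 and 24.5]{Rockafellar1970}.
\item[(C2)] Conjugation of closed proper convex functions preserves epi-convergence, which for a finite limit is the same as locally uniform convergence \citep[Theorems 7.17 and 11.34]{RW1998}.
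\item[(C3)] If $Z$ has a positive density and $\psi,\tilde\psi$ are finite convex functions such that $\nabla\psi(Z)$ and $\nabla\tilde\psi(Z)$ have the same law, then $\psi-\tilde\psi$ is constant \citep{McCann1995}.
\end{enumerate}
The use of (C3) to identify a scaling limit is in the spirit of \citet{deValk2018}. Step 5 below is a variant, for infinite measures, of the fact that the mean spatial signs about all points determine a distribution \citep{Koltchinskii1997}.

\begin{proof}[Proof of Theorem \ref{th:limit}]
\emph{Step 1: reduction to a deterministic problem.}
Let $\calE=[0,\infty]\times\Sph$, a compact space with points $(\rho,\omega)$. For $r>0$ let $m^r$ be the image of $w_r\,dF$ under $x\mapsto(|x|/r,s(x))$. Its total mass is $\ell(r)$, and
\[
 Ef(X/r)=\int(1+\rho)f(\rho\omega)\,dm^r
\]
for bounded $f$. For $y\in\R^p$ define
\begin{align*}
 K(\rho,\omega;y)&=(1+\rho)\{|\rho\omega-y|-\rho+\ip\omega y\},\\
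 N(\rho,\omega;y)&=(1+\rho)\{s(\rho\omega-y)s(\rho\omega-y)^T-\omega\omega^T\},
\end{align*}
and extend these by their limits
\[
 K(\infty,\omega;y)=\tfrac12|\Pi_\omega y|^2,\qquad N(\infty,\omega;y)=2\ip\omega y\,\omega\omega^T-\omega y^T-y\omega^T .
\]
The kernel $K$ is jointly continuous, nonnegative and convex in $y$, and it vanishes only if $y$ is a multiple of $\omega$. The kernel $N$ is jointly continuous except where $\rho\omega=y$. By Lemma \ref{lem:point}, $\|N\|\le8\max\{1,|y|\}$.

Given numbers $b_n>0$, put $Y_n=\mu_n/b_n$ and $m_n=\sqrt n\,m^{b_n}$. Since $Es(X)=0$,
\begin{equation}\label{eq:phi}
 \phi_n(y):=\frac{\sqrt n}{b_n}M(b_ny)=\int K(\cdot\,;y)\,dm_n .
\end{equation}

As $\lambda(r)>0$ for all $r$, Lemma \ref{lem:int}(II) and the law of large numbers give $\mu_n\cip0$. Let $v$ be the centered sign function of $F_n$. Because $F(\{0\})=0$, we have $F|v-s|^2\cip0$. The coordinates of all sign functions, and their pairwise products, have semialgebraic subgraphs of bounded complexity. They form a bounded VC class and hence a Donsker class. By asymptotic equicontinuity \citep[Lemma 19.24]{vdV1998},
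\[
 \sqrt n\,(F_n-F)v=Z_n+o_P(1),\qquad\sqrt n\,(F_n-F)(vv^T)=W_n+o_P(1).
\]
Now $F_nv=0$ and $-Fv\in\partial M(\mu_n)$. So $\tilde Z_n=-\sqrt n\,Fv$ satisfies
\begin{align}
 &\tilde Z_n\in\partial\phi_n(Y_n),\qquad\tilde Z_n=Z_n+o_P(1),\label{eq:red1}\\
 &\sqrt n\,\{S_n-S(F)\}=W_n+\int N(\cdot\,;Y_n)\,dm_n+o_P(1).\label{eq:red2}
\end{align}
In (\ref{eq:red2}), the value $s(0)$ at $\rho\omega=Y_n$ is to be read as $v(\mu_n)$. This does not affect the stated properties of $N$.

Suppose that $\phi_n$ tends pointwise, hence locally uniformly, to a differentiable, strictly convex function $\phi$ of superlinear growth. Then $\nabla\phi$ is a homeomorphism with inverse $\nabla\phi^*$. Since $Y_n\in\partial\phi_n^*(\tilde Z_n)$, (C1) and (C2) give
\begin{equation}\label{eq:Yn}
 Y_n=(\nabla\phi)^{-1}(Z_n)+o_P(1).
\end{equation}

\emph{Step 2: proof of (I).}
Take $b_n=a_n$, so that $m_n$ is a probability measure. For $C\ge1$ we have $\ell(Cr)\le C\ell(r)$, and (N) gives
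\[
 m_n(\rho\le C)\le P(|X|\le Ca_n)/\ell(a_n)\to0 .
\]
In the integrals (\ref{eq:phi}) and (\ref{eq:red2}) we may therefore replace the kernels by their values at $\rho=\infty$, with an error that tends to zero locally uniformly in $y$. Thus $\phi_n(y)\to y^THy/2$ and $\int N(\cdot\,;y)\,dm_n-B_n(y)\to0$. Now (\ref{eq:red2}) and (\ref{eq:Yn}) prove (I).

\emph{Step 3: proof of (II).}
Under (P), $V(r)=P(|X|\le r)$ is regularly varying at $0$ with index $\alpha$. On each set $\{\rho\le C\}$, the measure $m^r/V(r)$ tends weakly to $(1+\rho)^{-1}\alpha\rho^{\alpha-1}d\rho\,\sigma(d\omega)$. By Karamata's theorem \citep[Theorem 1.5.11]{BGT1987},
\[
 \frac{m^r(\rho>C)}{V(r)}\le\frac r{V(r)}\int_{Cr}^\infty\frac{V(t)}{t^2}\,dt\ \longrightarrow\ \frac{C^{\alpha-1}}{1-\alpha},
\]
which is small for large $C$. Take $b_n=a_n$. Since $\int_0^\infty\rho^{\alpha-1}(1+\rho)^{-1}d\rho=\pi/\sin(\pi\alpha)$, we conclude that $m_n\to(1+\rho)^{-1}\nu$ weakly on $\calE$. Hence $\phi_n$ tends to
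\[
 \phi(y)=\int\{|x-y|-|x|+\ip{s(x)}{y}\}\,\nu(dx).
\]
This function is positively homogeneous of degree $1+\alpha$. As $\nu$ has no atoms, it is differentiable with gradient $G$.

By (\ref{eq:identity}), $\ip{G(y)-G(y')}{y-y'}$ can vanish for $y\ne y'$ only if $\nu$ is concentrated on the line through $y$ and $y'$ and gives no mass to the segment between them. But if $\nu$ is concentrated on a line, then $\sigma$ charges two antipodal points, and $\nu$ charges every segment of that line. So $\phi$ is strictly convex. It is thus positive away from $0$ and superlinear, and (\ref{eq:Yn}) applies.

If $y_n\to y\ne0$, the functions $N(\cdot\,;y_n)$ are uniformly bounded and converge uniformly outside any neighborhood of the point $(|y|,s(y))$. This point has limit measure zero, so $\int N(\cdot\,;y_n)\,dm_n\to J(y)$. Since $G^{-1}(Z)\ne0$ almost surely, (II) follows from (\ref{eq:red2}) and the extended continuous mapping theorem.

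\emph{Step 4: a limit law forces a homogeneous limit of $\phi_n$.}
Assume that $Y_n\cid Y$ as in (III). Then $b_n\to0$, because $\mu_n\cip0$. Put $\psi_n=\phi_n^*$, so that $\psi_n\ge0$ and $\psi_n(0)=0$.

Let $U$ be an open ball. We have $P(\tilde Z_n\in U)\to P(Z\in U)>0$, and $Y_n$ is tight. By (\ref{eq:red1}) there are, for large $n$, points $z_n\in U$ and bounded $y_n$ with $z_n\in\partial\phi_n(y_n)$. Then $\psi_n(z_n)=\ip{z_n}{y_n}-\phi_n(y_n)$ is bounded above. Choosing such balls around the vertices of a large simplex shows that $\psi_n$ is eventually bounded on each compact set. By (C1), subsequential limits $\psi$ exist, and for each of them $\nabla\psi(Z)$ has the law of $Y$. By (C3) they all coincide, so $\psi_n\to\psi$ locally uniformly.

From (\ref{eq:phi}), $\psi_n(z)=(\sqrt n/b_n)M^*(z/\sqrt n)$. For a positive integer $k$, the function $\psi_{k^2n}(k\,\cdot)$ is therefore a constant multiple of $\psi_n$. As $\psi\not\equiv0$, it follows that $\psi(k\,\cdot)=\chi(k)\psi$ for a constant $\chi(k)$, and $\chi(k)\ge k$ by convexity. This relation extends to positive rationals and, by continuity, to positive reals. The function $\chi$ is continuous and multiplicative. Hence $\psi$ is positively homogeneous of some degree $\zeta\ge1$.

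Since $Y$ is not concentrated on a line, there are points $z_1,z_2$ at which $\psi$ has linearly independent gradients $y_1,y_2$. Pick $y_{j,n}\in\partial\psi_n(z_j)$. Then $y_{j,n}\to y_j$, and $\phi_n(y_{j,n})\le\ip{z_j}{y_{j,n}}$ is bounded. By compactness, $K(\cdot\,;y_{1,n})+K(\cdot\,;y_{2,n})$ is eventually bounded away from zero on $\calE$. So the masses $m_n(\calE)$ are bounded. By (\ref{eq:phi}) and (C2), every weak limit point $m$ of $m_n$ satisfies
\begin{equation}\label{eq:rep}
 \int K(\cdot\,;y)\,dm=\psi^*(y)=:\phi(y).
\end{equation}
In particular $\phi$ is finite, which excludes $\zeta=1$. Thus $\phi$ is positively homogeneous of degree $1+\alpha$, where $\alpha=1/(\zeta-1)>0$. Since $\psi$ is finite, $\phi(y)>0$ for $y\ne0$.

\emph{Step 5: recovery of the measure.}
Given a limit point $m$, let $c=m(\rho=\infty)$. Let $\nu$ now denote the image of $(1+\rho)m$, restricted to $\rho<\infty$, under $(\rho,\omega)\mapsto\rho\omega$. Then
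\begin{equation}\label{eq:integr}
 \int(1+|x|)^{-1}\,\nu(dx)<\infty ,
\end{equation}
and by (\ref{eq:rep}) the distributional Laplacian of $\phi$ is
\begin{equation}\label{eq:lap}
 (p-1)\Big\{\int|x-y|^{-1}\,\nu(dx)+c\Big\}.
\end{equation}

Subject to (\ref{eq:integr}), the function (\ref{eq:lap}) determines $(\nu,c)$. Indeed, suppose that $(\nu',c')$ gives the same function. Let $f$ have a smooth Fourier transform with compact support not containing $0$. The Fourier transform of $|\cdot|^{-1}$ is a positive multiple of $|\cdot|^{1-p}$. So $f=|\cdot|^{-1}*f_1$ for a function $f_1$ of the same type, and $\int f_1=0$. Integrate (\ref{eq:lap}) against $f_1$. Fubini's theorem applies because $(|\cdot|^{-1}*|f_1|)(x)=O\{(1+|x|)^{-1}\}$, and it gives $\nu f=\nu'f$. Hence the Fourier transform of $\nu-\nu'$ is supported at $0$, and $\nu-\nu'$ has a polynomial density. By (\ref{eq:integr}) this polynomial is zero. Thus $\nu=\nu'$ and $c=c'$.

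So $(\nu,c)$ is the same for all limit points. Since (\ref{eq:lap}) is homogeneous of degree $\alpha-1$, uniqueness also gives
\[
 \nu(\tau\,\cdot)=\tau^\alpha\nu,\qquad c=\tau^{\alpha-1}c\qquad\mbox{for all }\tau>0 .
\]
There are two cases.

If $\nu\ne0$, then $\nu$ is a multiple of $\rho^{\alpha-1}d\rho\,\sigma(d\omega)$ for a probability measure $\sigma$. Condition (\ref{eq:integr}) forces $\alpha<1$. Hence $c=0$ and $m_n\to(1+\rho)^{-1}\nu$. The measure $\sigma$ is not a point mass at any $\omega$, since that would give $\phi(-\omega)=0$.

If $\nu=0$, then $c>0$ and $\alpha=1$. Every limit point $m$ is concentrated on $\{\rho=\infty\}$ and has mass $c$, and $\int\Pi_\omega\,dm$ is the Hessian of $\phi$, which is positive definite.

It remains to pass from the sequence $b_n$ to arbitrary $r\to0$. In both cases $\sqrt n\,\ell(b_n)=m_n(\calE)$ has a positive limit, so $\ell(b_{n+1})/\ell(b_n)\to1$. Also, for every $\tau>0$,
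\[
 \frac{\ell(\tau b_n)}{\ell(b_n)}=\frac1{m_n(\calE)}\int\frac{\tau(1+\rho)}{\tau+\rho}\,dm_n\ \longrightarrow\ \tau^\alpha .
\]
Since $\ell$ is monotone, $b_{n+1}/b_n\to1$. Thus, as $r\to0$, we can write $r=\{1+o(1)\}b_{n(r)}$ with $n(r)\to\infty$. The measures $m^r/\ell(r)$ therefore have the same limit points as $m_n/m_n(\calE)$. In the first case, multiplying by $1+\rho$ and restricting to $\rho\le1$ gives (P). In the second case, $P(|X|\le r)\le2m^r(\rho\le1)$ and $\ell(r)I_p-A(r)=\int\Pi_\omega\,dm^r$ give (N).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sing}]
(I) For $\gamma>1/2$, $\ell(r)$ is of exact order $r$, and for $\gamma=1/2$ we have $\ell(r)\sim r\log(1/r)$. So (N) holds with $H=(1-1/p)I_p$. By symmetry, $B_n=0$.

(II) Condition (P) holds with $\alpha=2\gamma$ and uniform $\sigma$. By symmetry, $Z$ and $W$ are uncorrelated and hence independent. To compute $G$ and $J$, write the density of $\nu$, a multiple of $|x|^{2\gamma-p}$, as the Gaussian mixture
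\[
 C\int_0^\infty h_a(x)\,a^{\gamma-1}\,da,\qquad h_a(x)=(\pi a)^{-p/2}e^{-|x|^2/a}.
\]
Each entry of $s$ or of $ss^T-I_p/p$ has the form $f(x)=q(x)/|x|^k$, where $q$ is a harmonic homogeneous polynomial of degree $k=1$ or $k=2$, respectively. Such an $f$ has mean zero under $h_a$. By Fubini's theorem, the corresponding entry of $G(y)$ or $J(y)$ equals $C\int_0^\infty(h_a*f)(y)\,a^{\gamma-1}da$. Next,
\[
 f(x)=\frac1{\Gamma(k/2)}\int_0^\infty q(x)\,e^{-\tau|x|^2}\,\tau^{k/2-1}\,d\tau ,
\]
and completing the square and using the mean value property of $q$ gives
\[
 \big(h_a*(q\,e^{-\tau|\cdot|^2})\big)(y)=(1+\tau a)^{-p/2-k}\,q(y)\,e^{-\tau|y|^2/(1+\tau a)} .
\]
Substitute $b=\tau a$, and integrate first over $\tau$ and then over $b$. The entry becomes
\[
 C\,\Gamma(\gamma)\,\Lambda_k\,|y|^{2\gamma}f(y),\qquad
 \Lambda_k=\frac{\Gamma(\frac k2-\gamma)\,\Gamma(\frac{p+k}2)}{\Gamma(\frac k2)\,\Gamma(\frac{p+k}2+\gamma)} .
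\]
Since $\Lambda_2/\Lambda_1=\beta_{\gamma,p}$, we obtain $J\{G^{-1}(z)\}=\beta_{\gamma,p}|z|\{s(z)s(z)^T-I_p/p\}$. Theorem \ref{th:limit}(II) now gives the limit.

The matrix $T=|Z|\{s(Z)s(Z)^T-I_p/p\}$ has mean zero. It has one positive and $p-1$ negative eigenvalues. For $p\ge3$, the laws of $T$ and $-T$ therefore differ, so $T$ is not normal. By Cram\'er's decomposition theorem, neither is $W+\beta_{\gamma,p}T$. For $p=2$, write $Z=|Z|(\cos\vartheta,\sin\vartheta)^T$. The first row of the symmetric traceless matrix $T$ is $\frac12|Z|(\cos2\vartheta,\sin2\vartheta)$, which has the law $N_2(0,I_2/8)$. This is also the law of the first row of $W$. So $T$ is an independent copy of $W$.

(III) Let $r=n^{-1/2}$. The equicontinuity argument of Step 1 above applies to any consistent location estimator and gives
\[
 S(F_n,\bar X_n)-I_p/p=\int N(\cdot\,;\sqrt n\,\bar X_n)\,dm^r+O_P(n^{-1/2}).
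\]
Divide by $\ell(r)$, which is asymptotically a positive multiple of $n^{-\gamma}$. By Step 3, the result tends in distribution to $J(Y')$, where $Y'$ is the nondegenerate normal limit of $\sqrt n\,\bar X_n$. By the computation in (II), $J(y)\ne0$ for $y\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bingham et~al.(1987)]{BGT1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Boente et~al.(2019)]{Boente2019}
G.~Boente, D.~Rodriguez, and M.~Sued. The spatial sign covariance operator: Asymptotic results and applications. \emph{J. Multivariate Anal.}, 170:115--128, 2019. arXiv:1804.04210.

\bibitem[Chaudhuri(1996)]{Chaudhuri1996}
P.~Chaudhuri. On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.}, 91:862--872, 1996.

\bibitem[de~Valk and Segers(2018)]{deValk2018}
C.~de~Valk and J.~Segers. Tails of optimal transport plans for regularly varying probability measures. Preprint, 2018.

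\bibitem[Dunkl and Williams(1964)]{Dunkl1964}
C.~F. Dunkl and K.~S. Williams. A simple norm inequality. \emph{Amer. Math. Monthly}, 71:53--54, 1964.

\bibitem[D\"urre et~al.(2014)D\"urre, Vogel, and Tyler]{DVT2014}
A.~D\"urre, D.~Vogel, and D.~E. Tyler. The spatial sign covariance matrix with unknown location. \emph{J. Multivariate Anal.}, 130:107--117, 2014. arXiv:1307.5706.

\bibitem[Kemperman(1987)]{Kemperman1987}
J.~H.~B. Kemperman. The median of a finite measure on a Banach space. In Y.~Dodge, editor, \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, pages 217--230. North-Holland, 1987.

\bibitem[Knight(1998)]{Knight1998}
K.~Knight. Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.}, 26:755--770, 1998.

\bibitem[Koltchinskii(1997)]{Koltchinskii1997}
V.~I. Koltchinskii. $M$-estimation, convexity and quantiles. \emph{Ann. Statist.}, 25:435--477, 1997.

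\bibitem[Li et~al.(2022)]{Li2022}
W.~Li, Q.~Wang, J.~Yao, and W.~Zhou. On eigenvalues of a high-dimensional spatial-sign covariance matrix. \emph{Bernoulli}, 28:606--637, 2022. arXiv:1901.10549.

\bibitem[Locantore et~al.(1999)]{Locantore1999}
N.~Locantore, J.~S. Marron, D.~G. Simpson, N.~Tripoli, J.~T. Zhang, and K.~L. Cohen. Robust principal component analysis for functional data. \emph{Test}, 8:1--73, 1999.

\bibitem[Marden(1999)]{Marden1999}
J.~I. Marden. Some robust estimates of principal components. \emph{Statist. Probab. Lett.}, 43:349--359, 1999.

\bibitem[McCann(1995)]{McCann1995}
R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323, 1995.

\bibitem[Minsker and Strawn(2024)]{Minsker2024}
S.~Minsker and N.~Strawn. The geometric median and applications to robust mean estimation. \emph{SIAM J. Math. Data Sci.}, 6:504--533, 2024. arXiv:2307.03111.

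\bibitem[M\"ott\"onen et~al.(2010)]{Mottonen2010}
J.~M\"ott\"onen, K.~Nordhausen, and H.~Oja. Asymptotic theory of the spatial median. \emph{IMS Collections}, 7:182--193, 2010.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Rockafellar and Wets(1998)]{RW1998}
R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Sirki\"a et~al.(2009)]{Sirkia2009}
S.~Sirki\"a, S.~Taskinen, H.~Oja, and D.~E. Tyler. Tests and estimates of shape based on spatial signs and ranks. \emph{J. Nonparametr. Stat.}, 21:155--176, 2009.

\bibitem[Smirnov(1952)]{Smirnov1952}
N.~V. Smirnov. Limit distributions for the terms of a variational series. \emph{Amer. Math. Soc. Translation}, No.~67, 1952.

\bibitem[van~der Vaart(1998)]{vdV1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

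\bibitem[Visuri et~al.(2000)]{Visuri2000}
S.~Visuri, V.~Koivunen, and H.~Oja. Sign and rank covariance matrices. \emph{J. Statist. Plann. Inference}, 91:557--575, 2000.

\end{thebibliography}

\end{document}
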